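# A cubic law for block-dependent thresholds in wavelet regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Irregularly spaced data can be interpolated linearly to a dyadic grid, and a block of wavelet coefficients can then be retained when its energy exceeds $\lambda$ times the sum of its variances. This paper determines how large $\lambda$ must be. Consider i.i.d. normal errors, compactly supported wavelets with $r\ge3$ vanishing moments, and Hölder smoothness in $[1/2,r)$. With blocks of length about $\log n$, the constant needed for the minimax rate over all designs whose gaps are at most $K$ grid steps has exact order $K^3$. The customary constant 4.50524 can give a risk above $n^{-0.12}$ even when every gap is between one and two steps. If $K$ tends to infinity subpolynomially and $\lambda\ge\lambda_0>1$, no block length gives the optimal global and local rates together. Using the largest variance in a block in place of the average gives both rates, with a threshold constant that does not depend on the design, even for band-limited correlated errors.

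## 1 Introduction

In the regression model
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$
thresholding wavelet coefficients in blocks removes the logarithmic penalty of term-by-term methods. For equispaced points and i.i.d. errors this was shown by Hall et al. [9] and Cai [2]. Let $\alpha$ be the smoothness of $f$, and put $\rho=2\alpha/(2\alpha+1)$. Cai's estimator, with block length $\log n$ and threshold constant 4.50524, has global risk of order $n^{-\rho}$ and pointwise risk of order $(\log n/n)^\rho$. The second rate is the best possible when $\alpha$ is unknown (Brown and Low [1]). The effect of block length on the two rates is studied in Cai [3].

For nonequispaced points, Hall and Turlach [10] and Kovac and Silverman [12] first interpolate the data. The latter compute the variances of the resulting coefficients and threshold each coefficient accordingly. Haris et al. [11] interpolate the fitted values instead and obtain the minimax rate up to a logarithm. Block thresholding for particular irregular designs is treated by Chicken [6] and Chesneau [4]. Chesneau et al. [5] allow correlated normal coefficients, with a threshold built from common bounds on their variances and on the norms of the block covariances.

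Chicken [7] combined the method of [12] with a block-dependent threshold, equal to $\lambda$ times the sum of the variances in the block. His BlockShrink estimator keeps Cai's constant, and his BlockSure estimator selects a smaller one from the data. The convergence theorem in [7] assumes that the coefficient covariance $V$ is nonsingular and that $VMVMV=VMV$ for each block projection $M$. These conditions force every block covariance to be the identity, and the first fails whenever $n$ is not dyadic. The theorem therefore does not say which constant interpolated data require.

That question is answered here. If the gaps are at most $K$ grid steps, a block of $L$ coefficients carries, in the worst case, on the order of $1+L/K^3$ effective degrees of freedom. The main step is to show that a corner in a piecewise linear function is visible at every level of the wavelet transform, wherever it is placed. Upper and lower risk bounds follow. A modified threshold, computed from the same variances, is then shown to need no adjustment for the design.

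Section 2 defines the estimators and Section 3 gives an explicit example. The theorems are stated in Section 4 and proved in Section 5.

## 2 Wavelets, function spaces, and the two thresholds

### 2.1 Wavelets

Let $N=2^J$ with $N/2<n\le N$. Functions on $[0,1)$ are periodic. Positions are measured in grid steps, so the domain is a circle of length $N$ whose grid points are the integers. Smoothness always refers to the original scale.

The orthonormal wavelets $\phi,\psi$ are bounded and supported in $[0,S]$, with $\int\phi=1$. Their filters are $h_0,\dots,h_S$, with $h_0h_S\ne0$, and $g_l=(-1)^lh_{S-l}$. If $\psi$ has $r$ vanishing moments, then $S\ge2r-1$ (Daubechies [8]). The coarsest level $j_0$ is fixed, with $2^{j_0}\ge4S$.

Level $j$ has *scale* $m=2^{J-j}$. At this scale the rows of the periodized discrete wavelet transform $W$ are
$$u_k(l)=m^{-1/2}\int\psi(x/m-k)\phi(x-l)\,dx .$$
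They are orthonormal, vanish outside $I_k=[mk,m(k+S))$, are bounded by $Cm^{-1/2}$, and annihilate polynomials of degree less than $r$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, the design, $K$, $L$ or $\lambda$.

### 2.2 Function spaces

Let $B^\alpha_{pq}(M)$ be the periodic Besov ball, with $2\le p\le\infty$, $1\le q\le\infty$ and $1/p<\alpha<r$. The Hölder ball is $\Lambda^\alpha(M)=B^\alpha_{\infty\infty}(M)$. Two standard facts are needed.

First, the squared wavelet coefficients of $f\in B^\alpha_{pq}(M)$ at level $j$ sum to at most $C2^{-2j\alpha}$. For $f\in\Lambda^\alpha(M)$, each coefficient is at most $C2^{-j(\alpha+1/2)}$ in absolute value.

Second, fix $\beta$ with $\max(1/p,\rho/2)<\beta<\min(\alpha,1)$. The ball is bounded in the Sobolev space $W^{\beta,p}$, and on the original scale
$$(\operatorname{osc}_I f)^p\le C|I|^{\beta p-1}\iint_{I\times I}\frac{|f(x)-f(y)|^p}{|x-y|^{1+\beta p}}\,dx\,dy .$$
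Let $K\ge1$, and let $o_l$ be the oscillation of $f$ within $K+S$ grid steps of $l$. Summing over $l$ and using $p\ge2$ gives
$$N^{-1}\sum_l o_l^2\le C(K/N)^{2\beta}.\tag{2}$$
For $p=\infty$, each $o_l$ is at most $C(K/N)^\beta$.

### 2.3 The estimators

The design points are distinct and indexed in cyclic order. Let $\mathcal X(K)$ be the set of designs whose gaps are all at most $K$, and let $R$ be the $N\times n$ matrix of linear interpolation to the grid. Write $\tilde f$ and $f^*$ for the values of $f$ on the design and on the grid. Put
$$\tilde\theta=WRy=\theta+Z,\qquad \theta=WR\tilde f,\qquad \theta^*=Wf^*.$$
The noise $Z$ has covariance $V=WR\Sigma R'W'$. As in the theory of [7], its diagonal entries $\sigma_k^2$ are taken as known.

Each level is divided into consecutive blocks of length $L$, a power of two. A level with fewer than $L$ coefficients forms one block. The covariance of block $b$ is $V_b$, and $\|V_b\|$ is its largest eigenvalue. The two thresholds are
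$$t_b=\lambda\sum_{k\in b}\sigma_k^2\quad\text{(sum rule)},\qquad t_b=\lambda|b|\max_{k\in b}\sigma_k^2\quad\text{(maximum rule)}.$$
The sum rule is that of [7]. In both cases $\hat\theta_b=s_b\tilde\theta_b$, where $s_b$ is either $I(\|\tilde\theta_b\|^2>t_b)$ or $(1-t_b/\|\tilde\theta_b\|^2)_+$. The scaling coefficients are kept, and $\hat f=W'\hat\theta$. Only the following properties are used:
$$0\le s_b\le1,\qquad s_b=0\ \text{ if }\|\tilde\theta_b\|^2\le t_b,\qquad \|\hat\theta_b-\tilde\theta_b\|\le\sqrt{t_b}.\tag{3}$$

## 3 An example

The wavelet and threshold constants below are those used in the simulations of [7].

**Proposition 1.** *Let $\Sigma=I$ and $n=3N/4$. Use a Daubechies wavelet with five vanishing moments and the sum rule with $\frac12\log N<L\le\log N$. For large $n$ there is a design with all gaps in $[1,2]$ such that, for every $\lambda\le4.50524$, possibly chosen from the data,*
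$$\inf_{f\in\Lambda^\alpha(M)}E\,N^{-1}\|\hat f-f^*\|^2\ge n^{-0.12}.$$

**Proof.** On $[0,N/4]$, start with the points of $2\mathbb Z+\frac12$ or those of $2\mathbb Z+\frac32$. The corresponding interior columns of $R$ are translates of $a=(1,3,3,1)/4$. Each choice gives a constant variance at the finest level, and the two variances add up to $\|a*g\|^2$.

The autocorrelations of $a$ at lags $0,1,2,3$ are $(20,15,6,1)/16$. Those of $g$ are $1$, $-39690/65536$, $0$, $8820/65536$. Hence $\|a*g\|^2<0.1313$, and one of the two choices has variance $v<0.06565$. Make that choice.

In the middle of every second finest-level block inside this arc, replace six consecutive design points by the twelve integers nearest to them. The gaps are now $1$, $3/2$ or $2$. Space the remaining points equally on the rest of the circle, where the gaps are then $6/5+o(1)$.

Twelve consecutive integers contain the support of a finest-level wavelet, whose coefficient has variance one. Each modified block therefore has $\|V_b\|\ge1$ and $\operatorname{tr}V_b=vL+O(1)$. Put $t=4.50524\operatorname{tr}V_b$. By Lemma 1(b) below,
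$$P(\|Z_b\|\ge\sqrt t+1)\ge\exp\{-(3.50524+o(1))vL/2\}\ge N^{-0.116}.$$
On this event, (3) gives $\|\hat\theta_b-\theta_b^*\|\ge1-\|\theta_b-\theta^*_b\|\ge1-C\sqrt L\,N^{-\beta}$. There are at least $cN/L$ modified blocks, and the result follows. ∎

The proposition applies to both BlockShrink and BlockSure. On the same design, term-by-term thresholding is within a logarithm of the minimax rate, by Theorem 2 with $L=1$ and $\lambda=C\log n$.

## 4 Theorems on convergence rates

The sum rule is governed by the effective rank $\operatorname{tr}V_b/\|V_b\|$, which equals $|b|$ for white noise. The first theorem gives its smallest possible order.

**Theorem 1.** *Let $\Sigma=I$ and $r\ge3$.*

*(a) If $K<N/4$, then for every design in $\mathcal X(K)$ and every block,*
$$\operatorname{tr}V_b\ge c\,(1+|b|/K^3)\,\|V_b\|.$$

*(b) If $K\ge3$, $K+L\le\sqrt n$ and $n$ is large, some design in $\mathcal X(K)$ has at least $cn/(K+L)$ blocks of length $L$ with*
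$$\|V_b\|\ge1,\qquad \operatorname{tr}V_b\le C(1+L/K^3).$$

*The constants depend only on the wavelet.*

Define the worst global and local risks by
$$\mathcal G_n=\sup E\,N^{-1}\|\hat f-f^*\|^2,\qquad \mathcal P_n=\sup\max_lE(\hat f_l-f_l^*)^2,$$
with suprema over $\mathcal X(K)$ and $\Lambda^\alpha(M)$. A design in $\mathcal X(K)$ may have only on the order of $n/K$ points in a fixed part of the circle. The optimal rates are accordingly $(K/n)^\rho$ and $(K\log n/n)^\rho$.

**Theorem 2.** *Let $\Sigma=I$, $r\ge3$ and $1/2\le\alpha<r$. Use the sum rule with $\lambda\ge\lambda_0>1$, where $\lambda_0$ is fixed. Suppose that $K\ge3$ and that $K$, $L$, $\lambda$ are $n^{o(1)}$. Put $\Gamma=\lambda(1+L/K^3)$. For large $n$,*
$$c\Big(\frac{\lambda K}{n}\Big)^\rho+\frac{c\,e^{-C\Gamma}}{K+L}\le\mathcal G_n\le C\Big(\frac{\lambda K}n\Big)^\rho+Ce^{-c\Gamma},$$
$$\mathcal P_n\le C\Big(\frac{\lambda LK}n\Big)^\rho+Ce^{-c\Gamma}\log^2n .$$
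*If $\Gamma/\log\log n\to\infty$, then also $\mathcal P_n\ge c(\lambda LK/n)^\rho$.*

**Corollary 1.** *Let $\Sigma$, $r$ and $\alpha$ be as in Theorem 2, let $K\ge3$, and use the sum rule.*

*(a) Let $K$ and $\lambda>1$ be fixed and $\frac12\log N<L\le\log N$. There are constants $C_1,C_2$, depending only on the wavelet, with the following properties. For large $n$, $\mathcal G_n\ge n^{-C_1\lambda/K^3}$. If $\lambda\ge C_2K^3$, then $\mathcal G_n=O(n^{-\rho})$ and $\mathcal P_n=O((\log n/n)^\rho)$.*

*(b) Let $K=n^{o(1)}$. For arbitrary deterministic sequences $L$ and $\lambda\ge\lambda_0>1$,*
$$\mathcal G_n=o\big((K\log n/n)^\rho\big)\quad\text{implies}\quad \mathcal P_n\ge c\,(K^4\log n/n)^\rho\ \text{ for large }n.$$
*This local rate is attained, together with $\mathcal G_n\le C(K/n)^\rho$, when $\lambda=\lambda_0$ and $L$ is about a large multiple of $K^3\log n$.*

Thus the necessary threshold constant has exact order $K^3$. Longer blocks only move the factor $K^3$ into the local risk. The maximum rule avoids this factor.

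**Theorem 3.** *Let $r\ge2$. Suppose that $\Sigma_{ii}\le1$, and that $\Sigma_{ii'}=0$ when the cyclic distance between $i$ and $i'$ exceeds a fixed $w$. Put $D=2S(w+3)$. Use the maximum rule with $\lambda=60D$ and $\frac12\log N<L\le\log N$.*

*(a) For every design and every block of length $L$,*
$$\|V_b\|\le D\max_{k\in b}\sigma_k^2,\qquad E\|\hat\theta_b-\theta_b\|^2\le C\min(\|\theta_b\|^2,t_b)+CN^{-1}\operatorname{tr}V_b .$$

*(b) Let $Q,\ell\ge1$ be $n^{o(1)}$. Suppose that for every arc $I$ of length at least $\ell$,*
$$\sum_{\text{gaps meeting }I}(\text{length of gap})^2\le Q|I|.\tag{4}$$
*Then, for large $n$,*
$$\sup_{f\in B^\alpha_{pq}(M)}E\,N^{-1}\|\hat f-f^*\|^2\le C(Q/n)^\rho\qquad(p\ge2,\ 1/p<\alpha<r),$$
$$\sup_{f\in\Lambda^\alpha(M)}\max_lE(\hat f_l-f^*_l)^2\le C(Q\log n/n)^\rho\qquad(0<\alpha<r).$$

Every design in $\mathcal X(K)$ satisfies (4) with $Q=3K$ and $\ell=K$, so both optimal rates are attained without knowledge of $K$. An independent uniform sample satisfies (4) with constant $Q$, with probability tending to one, although its gaps are unbounded (Section 5.3). The restriction $\alpha>0.81$ of [7] is not needed. The constant $60D$ has not been optimized.

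## 5 Proofs

**Lemma 1.** *Let $Z\sim N(0,V)$ with $V\neq0$, let $\xi\sim N(0,1)$, and let $x\ge0$. Then*

*(a) $P\big(\|Z\|>\sqrt{\operatorname{tr}V}+\sqrt{2x\|V\|}\big)\le e^{-x}$;*

*(b) $P(\|Z\|^2\ge\operatorname{tr}V+x)\ge\frac1{60}P(\xi^2\ge1+x/\|V\|)$.*

**Proof.** Part (a) is the Gaussian concentration inequality. For (b), write $\|Z\|^2=\sum\mu_i\xi_i^2$ with $\mu_1=\|V\|$, and put $Y=\sum_{i\ge2}\mu_i(\xi_i^2-1)$. Since $EY^4\le15(EY^2)^2$, Hölder's inequality gives $(E|Y|)^2\ge EY^2/15$. Also $(E|Y|)^2=4(EY_+)^2\le4EY^2\,P(Y\ge0)$. Hence $P(Y\ge0)\ge1/60$, and $Y$ is independent of $\xi_1$. ∎

### 5.1 Theorem 1

Let $R_i$ be the $i$th column of $R$.

**Lemma 2.** *If $\Sigma=I$ and the design is in $\mathcal X(K)$, then $\|V_b\|\le C\min(m,K)$ at scale $m$.*

**Proof.** The rows of $R$ sum to one and its columns sum to at most $2K+1$. Thus $\|V_b\|\le\|R\|^2\le2K+1$.

For the other bound, let $\omega=\sum_{k\in b}a_ku_k$, so that $a'V_ba=\sum_i\langle R_i,\omega\rangle^2$. The gaps partition the grid into intervals $G$. Each inner product is the sum of two terms of the form $\sum_{l\in G}\omega(l)v(l)$, with $v$ monotone and valued in $[0,1]$. Each $G$ occurs twice.

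If $|G|\le m$, the square of such a term is at most $m\sum_G\omega^2$. If $|G|>m$, summation by parts bounds the term by the largest absolute sum of $\omega$ over a subinterval of $G$. Since each $u_k$ sums to zero, only the at most $2S$ wavelets crossing the ends of that subinterval contribute. The square is then at most $Cm\sum_{k:\,I_k\cap G\ne\emptyset}a_k^2$. Each $I_k$ meets at most $S+2$ of these long intervals. Summing gives $a'V_ba\le Cm\|a\|^2$. ∎

The next lemma shows that no level misses a corner. Passing differences through the filter is an idea of Lemarié-Rieusset [13]. The vanishing of the second cumulant of an orthogonal filter is the moment identity in Sweldens and Piessens [14].

**Lemma 3.** *Let $r\ge3$. For the transform on $\mathbb Z$, every real $x$ and every scale $m=2^q\ge2$,*
$$\sum_k\Big(\sum_l(l-x)_+\,u_k(l)\Big)^2\ge c\,m^3 .$$

**Proof.** Put $H(z)=\sum h_lz^l$. Let $F_0(z)=\sum_l(l-x)_+z^l$, and let $F_q$ be the formal generating series of the scaling coefficients after $q$ steps of the pyramid algorithm. Then $F_q(z^2)$ is the even part of $H(1/z)F_{q-1}(z)$. Set $A_q=(1-z)^2F_q$. Up to a power of $z$, $A_0=1-\tau+\tau z$ with $0\le\tau\le1$. Moreover $A_q=\mathcal TA_{q-1}$, where
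$$(\mathcal TA)(z^2)=\tfrac12\{U(z)+U(-z)\},\qquad U(z)=(1+z)^2H(1/z)A(z).\tag{5}$$
The coefficients in the lemma are the details produced at step $q$. They depend linearly on $A_{q-1}$.

*Size.* The span of a Laurent polynomial is the difference between its largest and smallest exponents. By (5), $\operatorname{span}\mathcal TA\le(\operatorname{span}A+S+2)/2$. Hence $\operatorname{span}A_q\le S+1$ for all $q$. Also $A_q(1)=2^{3q/2}$.

Each coefficient of $A_q$ is the inner product of a unit vector, supported on at most $S2^q$ integers, with a second difference of $(l-x)_+$ of step $2^q$. That difference is bounded by $2^q$. Thus the coefficients of $A_q/A_q(1)$ are bounded by $\sqrt S$.

*Cumulants.* For $A(1)>0$, let $\kappa_i(A)$ be the $i$th derivative of $\log A(e^s)$ at zero, and put
$$\delta(A)=\kappa_4(A)-\kappa_2(A)+6\kappa_2(A)^2 .$$
For every real $\tau$, the polynomial $1-\tau+\tau z$ has $\kappa_2=\tau(1-\tau)$ and $\kappa_4=\kappa_2-6\kappa_2^2$. Therefore
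$$\operatorname{span}A\le1\quad\text{implies}\quad\delta(A)=0.\tag{6}$$

Orthogonality means that $H(z)H(1/z)+H(-z)H(-1/z)=2$, and $H$ has a zero of order $r\ge3$ at $-1$. So $H(e^s)H(e^{-s})=2+O(s^6)$, and $\kappa_2(H)=\kappa_4(H)=0$. In (5), $U(-e^s)=O(s^5)$. Since $\kappa_2(1+z)=1/4$ and $\kappa_4(1+z)=-1/8$,
$$\kappa_2(\mathcal TA)=\frac{\kappa_2(A)+1/2}4,\qquad \kappa_4(\mathcal TA)=\frac{\kappa_4(A)-1/4}{16}.$$
Put $\eta=4^{-q}$ and $y=\tau(1-\tau)-1/6\le1/12$. Solving the recursions gives
$$\kappa_2(A_q)=\tfrac16+y\eta,\qquad \kappa_4(A_q)=-\tfrac1{60}+\big(\tfrac1{60}-y-6y^2\big)\eta^2 .$$
Consequently,
$$\delta(A_q)=(1-\eta)\Big(y\eta-\frac{1+\eta}{60}\Big)\le-\frac1{100}\qquad(q\ge2).\tag{7}$$

*Nonvanishing.* Let $A(1)=1$, and suppose that one pyramid step applied to $A/(1-z)^2$ produces only zero details. The reconstruction formula then reads
$$(1+z)^2A(z)=H(z)\,(\mathcal TA)(z^2),$$
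so that
$$\operatorname{span}A+2=S+2\operatorname{span}\mathcal TA .$$
This is impossible if $\operatorname{span}A\le1$, because $S\ge5$. If $\operatorname{span}A\le S+1$, it forces $\operatorname{span}\mathcal TA\le1$, and then $\delta(\mathcal TA)=0$ by (6).

Consider the polynomials $A$ with exponents in $\{0,\dots,S+2\}$, span at most $S+1$, $A(1)=1$, and coefficients bounded by $\sqrt S$. Those satisfying either $\operatorname{span}A\le1$ or $\delta(\mathcal TA)\le-1/100$ form a compact set. On it the norm of the details is continuous and never zero, so it has a positive minimum. By (7), $A_{q-1}/A_{q-1}(1)$ belongs to this set for every $q\ge1$, after multiplication by an even power of $z$. That multiplication only shifts the details. Since $A_{q-1}(1)^2=m^3/8$, the lemma follows. ∎

**Proof of (a).** Since $\operatorname{tr}V_b\ge\|V_b\|$, it may be assumed that $|b|$ exceeds a large multiple of $K$.

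Let $x$ be a design point. Set $z_i=(x_i-x)_+$ if $x_i$ is an endpoint of a gap containing an integer within $Sm$ of $x$, and set $z_i=0$ otherwise. There are $O(m)$ such endpoints, and at most one lies beyond $x+Sm$. Hence $\|z\|^2\le C(m^3+K^2)$.

Because its corner is at a design point, the function $(l-x)_+$ is reproduced exactly by $Rz$ for $|l-x|\le Sm$. The Cauchy–Schwarz inequality gives $\sigma_k^2=\|R'u_k\|^2\ge\langle Rz,u_k\rangle^2/\|z\|^2$. Only indices with $x\in I_k$ contribute in Lemma 3, so
$$\sum_{k:\,x\in I_k}\sigma_k^2\ge\frac{c\,m^3}{m^3+K^2}.\tag{8}$$

The points $x$ for which all these indices belong to $b$ fill an arc of length at least $m(|b|-S+1)$. This arc contains at least $c|b|m/(m+K)$ design points that are $Sm$ or more apart. Their index sets in (8) are disjoint. By Lemma 2, $\|V_b\|\le CmK/(m+K)$. Therefore
$$\operatorname{tr}V_b\ge\frac{c|b|}K\cdot\frac{m^3}{m^3+K^2}\,\|V_b\|\ge\frac{c|b|}{K^3}\|V_b\|.\qquad∎$$

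**Proof of (b).** Take any set of integers in $[0,N/4]$ that contains both endpoints and has gaps at most $K$. It extends to a design in $\mathcal X(K)$: at least $N/4$ points remain, and spacing them equally on the rest of the circle gives gaps below 3.

Let $X^0$ be the design obtained in this way from $N/4$ and the multiples of $\lfloor K\rfloor$. Choose at least $cN/(K+L)$ finest-level blocks whose arcs $\bigcup_{k\in b}I_k$ lie in $[0,N/4-K]$ and are at least $2K$ apart. Construct $X^1$ like $X^0$, but also include all integers in the first $I_k$ of each chosen block.

Under $X^1$, the first coefficient of a chosen block has variance one. If $I_k$ contains no design point, the interpolant is linear on $I_k$ and $\sigma_k^2=0$. This leaves $O(1+L/K)$ indices in the block.

For all but $O(1)$ of them, $I_k$ meets only gaps of length $\lfloor K\rfloor$. Then $O(1)$ columns $R_i$ are nonzero on $I_k$, and each varies there by $O(1/K)$. Since $u_k$ sums to zero, $\sigma_k^2\le C/K^2$. The other variances are bounded, by Lemma 2 with $m=2$. Thus $\operatorname{tr}V_b\le C(1+L/K^3)$. ∎

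### 5.2 Theorem 2 and Corollary 1

Fix $0<\gamma<1$ and let $\Omega_b=\{\|Z_b\|\le\gamma\sqrt{t_b}\}$. Call a block *strong* if $\|\theta_b\|>(1-\gamma)\sqrt{t_b}$. By (3), a block that is not strong is set to zero on $\Omega_b$. The next lemma serves for both rules.

**Lemma 4.** *Let $\|\Sigma\|\le C$ and let $K,L,Q,\ell,\lambda\ge1$ be $n^{o(1)}$. Suppose that the gaps are at most $K$, that $\sigma_k^2\le CQ$ at scales $m\ge\ell$, and that $P(\Omega_b^c)\le\pi$ for all blocks of length $L$.*

*For large $n$, the global risk over $B^\alpha_{pq}(M)$ is at most $C(\lambda Q/n)^\rho+C\sqrt\pi$. The local risk over $\Lambda^\alpha(M)$ is at most $C(\lambda LQ/n)^\rho+C\sqrt\pi\log^2n$, provided that $\alpha\ge1/2$ in the case of the sum rule.*

**Proof.** Put $\bar f_l=\int f(l+v)\phi(v)\,dv$. Both $\bar f_l$ and $(R\tilde f)_l$ differ from $f_l^*$ by at most $Co_l$. By (2) and the choice of $\beta$, these differences are negligible for both risks. The entries of $W\bar f$ are $\sqrt N$ times the wavelet coefficients of a translate of $f$. Hence
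$$N^{-1}\sum_{\text{scales }m<m_0}\ \sum_k\theta_k^2\le C(m_0/N)^{2\alpha}+C(K/N)^{2\beta}.\tag{9}$$
In the Hölder case, also
$$|\theta_k|\le C\sqrt m\,a_m,\qquad a_m=(m/N)^\alpha+(K/N)^\beta.\tag{10}$$

The scaling coefficients and the blocks shorter than $L$ contain $n^{o(1)}$ coefficients. Each has mean squared error $n^{o(1)}$, and its row of $W$ is bounded by $n^{-1/2+o(1)}$. They contribute at most $n^{-1+o(1)}$ to either risk.

For the other blocks, write
$$\hat\theta_k-\theta_k=s_bZ_k-(1-s_b)\theta_k.\tag{11}$$
If $b$ is not strong, then $Es_b^2Z_k^2\le\sqrt{3\pi}\,\sigma_k^2$. If $b$ is strong, then $\operatorname{tr}V_b\le t_b\le C\|\theta_b\|^2$. In either case, (3) bounds the block risk by $4t_b$. Thus
$$E\|\hat\theta_b-\theta_b\|^2\le C\min(\|\theta_b\|^2,t_b)+C\sqrt\pi\operatorname{tr}V_b.\tag{12}$$
This inequality uses no assumption on the design.

Take $m_0^{2\alpha+1}=\lambda QN^{2\alpha}$. In (12), use $t_b\le C\lambda Q|b|$ for $m\ge m_0$ and (9) for $m<m_0$. Since $\operatorname{tr}V\le CN$, the global bound follows.

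For the local bound, note that (3) gives $|(1-s_b)\theta_k|\le\min(|\theta_k|,\sqrt{t_b}+|Z_k|)$. In a strong block, $\sigma_k^2\le C\nu\max_{k'\in b}\theta_{k'}^2$, with $\nu=L$ for the sum rule and $\nu=1$ for the maximum rule. In every block, $\sigma_k^2\le C\|u_k\|_1^2\le Cm$.

At most $S$ wavelets of scale $m$ are nonzero at a given point. By (10) and (11), for $m\ge\ell$ their contribution to the root mean squared error there is at most
$$C\min\big(a_m,\sqrt{\lambda LQ/m}\big)+C\min\big(\sqrt\nu\,a_m,\sqrt{Q/m}\big)+C\pi^{1/4}.$$
For $m<\ell$ it is at most $C\sqrt\nu\,a_m+C\pi^{1/4}$, and the first of these terms is negligible. So are the terms arising from $(K/N)^\beta$. Summing the remaining geometric series and squaring gives
$$C(\lambda LQ/N)^\rho+C\nu^{1-\rho}(Q/N)^\rho+C\sqrt\pi\log^2n .$$
Finally, $\nu^{1-\rho}\le L^\rho$ if $\nu=1$ or $\alpha\ge1/2$. ∎

For the sum rule take $\gamma=\lambda_0^{-1/4}$, so that $\gamma\sqrt\lambda-1\ge c\sqrt\lambda$. Lemma 1(a) with Theorem 1(a), and Markov's inequality, give respectively
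$$P(\Omega_b^c)\le e^{-c\lambda(1+|b|/K^3)},\qquad P(\Omega_b)\ge1-\lambda_0^{-1/2}.\tag{13}$$
The upper bounds of Theorem 2 now follow from Lemmas 2 and 4, with $Q=K$ and $\ell=1$.

Next take $f=0$ and the design $X^1$. In each chosen block, $t_b\le C\Gamma$ and one coefficient is standard normal. Hence $\|Z_b\|\ge\sqrt{t_b}+1$ with probability at least $ce^{-C\Gamma}$, and on this event $\|\hat\theta_b\|\ge1$. Therefore
$$\mathcal G_n\ge c\,e^{-C\Gamma}/(K+L),\tag{14}$$
with constants depending only on the wavelet. The remaining lower bounds are contained in the next lemma, which allows $\lambda$ and $L$ to be of any size.

**Lemma 5.** *Use the sum rule with $\Sigma=I$, $r\ge3$ and $\lambda\ge\lambda_0$. Let $K\ge3$ and $T\ge1$ be $n^{o(1)}$. For large $n$:*

*(a) if $T\le\lambda$, then $\mathcal G_n\ge c(TK/n)^\rho$;*

*(b) if $T\le\lambda L$ and $\Gamma/\log\log n\to\infty$, then $\mathcal P_n\ge c(TK/n)^\rho$.*

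**Proof.** Use the design $X^0$. Choose a smooth $\chi$ supported in $[0,S]$ with $\int\chi\psi=1$, and put $\chi_k(x)=\chi(x/m-k)$. Since $\sum_lu_k(l)\phi(x-l)=m^{-1/2}\psi(x/m-k)$,
$$\sum_l\chi_k(l)u_k(l)=\sqrt m\,(1+O(1/m)).\tag{15}$$
Let $I_k\subset[0,N/4]$, $m\ge K$, and $z_i=\chi_k(x_i)$. Then $\|z\|^2\le Cm/K$, and $Rz$ differs from $\chi_k$ by $O(K/m)$ uniformly. As in (8), there is a constant $C_0$ such that
$$\sigma_k^2\ge cK\qquad\text{if } I_k\subset[0,N/4]\text{ and }m\ge C_0K.\tag{16}$$

(a) Choose a scale with $m^{2\alpha+1}\asymp TKN^{2\alpha}$. Let $f=a(m/N)^\alpha\sum_k\chi_k$, summed over the multiples $k$ of $S$ with $I_k\subset[0,N/4]$. For a small constant $a$, $f\in\Lambda^\alpha(M)$. By (15), these indices, of which there are at least $cN/m$, have $(\theta_k^*)^2\ge ca^2TK$.

Every coefficient at this scale has $\theta_k^2\le Ca^2TK$, and it vanishes unless $I_k$ meets $[0,N/4]$. At most $2S$ of the $I_k$ cross an end of this arc. By (16), a block containing one of the selected indices thus has $\|\theta_b\|^2\le Ca^2T\operatorname{tr}V_b\le Ca^2t_b$. For small $a$ it is not strong, and by (13) it is set to zero with probability at least $c$. Hence $\mathcal G_n\ge cTK/m\ge c(TK/n)^\rho$.

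(b) Let $l_0=N/8$ and $m_*^{2\alpha+1}=TKN^{2\alpha}$. Put $f(x)=a(m_*/N)^\alpha\zeta((x-l_0)/m_*)$, where $\zeta$ is smooth and compactly supported with $\zeta(0)=1$. For small $a$, $f\in\Lambda^\alpha(M)$, and
$$f(l_0)^2=a^2(TK/N)^\rho,\qquad \|\theta\|^2\le Ca^2TK .$$
Put $L'=TK^3\log n$. The scaling coefficients and the levels with $2^j<L'$ contribute at most $n^{-1/2+o(1)}=o(f(l_0))$ to $\hat f_{l_0}$, in root mean square.

At the other levels, $O(\log n)$ blocks affect $\hat f_{l_0}$. Each has $|b|\ge\min(L,L')$, so that $\lambda|b|\ge T$ and $\lambda(1+|b|/K^3)\ge\min(\Gamma,\log n)$. By (13), all their events $\Omega_b$ hold with probability tending to one. Suppose that they do.

If $m\ge C_0K$, a fixed fraction of the $I_k$ in such a block lie in $[0,N/4]$. Then $t_b\ge cTK$ by (16), and for small $a$ the block is set to zero.

If $m<C_0K$, the block is either set to zero or strong, and in both cases $\|\hat\theta_b\|\le C\|\theta_b\|$. The interpolant of $f$ has Lipschitz constant $O(f(l_0)/m_*)$ and support of length $O(m_*)$. Hence $\|\theta_b\|^2\le Cf(l_0)^2m^2/m_*$, and this level contributes $O(f(l_0)\sqrt{m/m_*})$ to $\hat f_{l_0}$. These contributions sum to $o(f(l_0))$.

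Thus $\hat f_{l_0}/f(l_0)\to0$ in probability, which proves (b). ∎

Taking $T=\lambda$ and $T=\lambda L$ completes the proof of Theorem 2.

Part (a) of Corollary 1 follows from (14) and from the upper bounds with $\lambda_0=2$. For part (b), assume the stated bound on $\mathcal G_n$. Lemma 5(a) with $T=\min(\lambda,\log n)$ shows that $\lambda=o(\log n)$.

Suppose that $\Gamma\le c'\log n$ along a subsequence, for a small constant $c'$. Then $L=n^{o(1)}$ and (14) gives $\mathcal G_n\ge n^{-\rho/2}$ there, a contradiction. Hence $\Gamma>c'\log n$ for large $n$, and so $\lambda L\ge\frac12c'K^3\log n$. Lemma 5(b) with $T=\frac12c'K^3\log n$ gives the local lower bound. The statement on attainment is a case of Theorem 2. ∎

### 5.3 Theorem 3

If $I_k$ contains no design point, then $Z_k=0$, because $r\ge2$. Otherwise, let $x_{i_1},\dots,x_{i_2}$ be the design points in $I_k$. Then $Z_k$ depends only on $\varepsilon_{i_1-1},\dots,\varepsilon_{i_2+1}$.

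A coefficient $Z_{k'}$ at the same level can therefore be correlated with $Z_k$ only if $I_{k'}$ contains a design point with index between $i_1-w-2$ and $i_2+w+2$. At most $2S-1$ intervals $I_{k'}$ meet $I_k$, and each of the $2(w+2)$ further points lies in $S$ intervals. So each row of $V_b$ has at most $D$ nonzero entries. Each entry is at most $\max_{k\in b}\sigma_k^2$ in absolute value, which proves the bound on $\|V_b\|$.

Take $\gamma=1/2$ and apply Lemma 1(a) with $x=4L$. Since $4(1+\sqrt{8D})^2\le60D$, it gives $P(\Omega_b^c)\le N^{-2}$. The second assertion of (a) is now (12).

Under (4), the largest gap is at most $\sqrt{Q\ell}=n^{o(1)}$. Also $\|\Sigma\|\le2w+1$. For $m\ge\ell$, let $d_1,d_2,\dots$ be the lengths of the at most $Sm$ gaps containing an integer of $I_k$. Then
$$\sigma_k^2\le\|\Sigma\|\sum_i\langle R_i,u_k\rangle^2\le\frac Cm\sum_i(d_i+1)^2\le CQ .$$
Lemma 4 with $\pi=N^{-2}$ proves (b). ∎

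It remains to verify (4) for a uniform sample. Its gaps are distributed as $Ne_i/\sum_je_j$, with independent standard exponential $e_i$. Put $\ell=\lceil\log^{10}n\rceil$. Truncation at $\log^2n$, Hoeffding's inequality and a union bound show that the following holds with probability tending to one. The total $\sum e_i$ lies in $[n/2,2n]$, and every cyclic run of $q\ge\ell$ terms has $\sum e_i\ge q/2$ and $\sum e_i^2\le3q$.

On this event the $i$th gap lies between $e_i/2$ and $4e_i$. The gaps meeting an arc $I$ with $|I|\ge\ell$ are then contained in a run of between $\ell$ and $6|I|$ terms. Hence (4) holds with $Q=288$.
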